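# Percolation and shattering in the coupling space of perceptrons with Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $p=\gamma N$ Gaussian patterns cuts the coupling space of a perceptron into cells. Weigt and Engel weighted the cells by the $q$-th power of their volume. They proposed that the cells percolate exactly as long as replica symmetry holds, up to an instability point $q_+(\gamma)$. For the spherical perceptron we prove percolation for $0<q\le1$ at every load, and we show that the proposed equivalence fails in both directions. At small load, typical cells still percolate in an interval beyond $q_+$, including values of $q$ at which replica symmetry fails. At large load, the cells shatter into small clusters for all $q$ above an absolute constant, although replica symmetry is exact at any fixed integer $q\ge2$ once the load is large enough. For the Ising perceptron, the cells that dominate the volume percolate below the load of the transition to perfect generalization and are isolated above it.

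## I. Introduction

Each input pattern of a perceptron defines a hyperplane in coupling space. The hyperplanes cut this space into cells, one for each realizable output sequence. Cover counted the cells, and Gardner calculated the volume of a typical one [1]. Building on work of Monasson and O'Kane [2], Weigt and Engel [3] combined these questions by giving each cell a weight proportional to the $q$-th power of its volume. Storage corresponds to $q\to0$ and generalization to $q=1$. Larger values of $q$ select large and rare cells.

Their replica symmetric solution becomes unstable at a point $q_+(\gamma)$, which they interpreted as a percolation transition. Below $q_+$ one should be able to travel between the selected cells, changing one output at a time, without entering smaller cells. Above $q_+$ the selected cells should form isolated clusters, and a cell should be cut off from its mirror image. This would give replica symmetry breaking a direct geometrical meaning.

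The volume of a single cell is now well understood. There are proofs of Gardner's formula [4] and of its teacher–student version [5], rigorous results on the Ising capacity [6], and recent free energy formulas for general bounded potentials [7]. Connectivity has been studied within one cell of the Ising perceptron [8], for solution sets of random equations [9], and for the void between random balls in high dimension [10]. We know of no rigorous result on the percolation picture of [3].

For Gaussian patterns we prove the following.

* In the spherical perceptron the cells percolate for all $\gamma>0$ and $0<q\le1$.
* At small $\gamma$ they percolate up to $(1+c)q_+$, with an absolute constant $c>0$. This range contains values of $q$ at which replica symmetry fails.
* At large $\gamma$ they shatter for all $q\ge q_0$, where $q_0$ is an absolute constant. Yet replica symmetry holds at $q_0$, and $q_+>\sqrt\gamma$.
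* In the Ising perceptron at $q=1$, the percolation threshold is the load of the transition to perfect generalization.

Thus neither replica symmetry nor percolation implies the other. The phase found at large load is an analogue of the shattered phase of $p$-spin glasses and random constraint satisfaction problems [11,12].

Section II gives the definitions and a percolation theorem common to both models. Sections III and IV treat the spherical and the Ising perceptron. Section V summarizes the results and says what remains open.

## II. General formalism

The patterns $\xi^1,\dots,\xi^p$, with $p=\lfloor\gamma N\rfloor$, are independent standard Gaussian vectors in $\mathbb R^N$. Let $G$ be the matrix with rows $\xi^\mu/\sqrt N$. A coupling vector $J$ produces the outputs $\sigma(J)=\operatorname{sgn}(GJ)$.

For the Ising perceptron, let $\lambda$ be the uniform measure on $\{\pm1\}^N$. For the spherical perceptron, let $\lambda$ be the standard Gaussian measure on $\mathbb R^N$. The cells are cones, so this gives the same volumes as the uniform measure on the sphere. For $q>0$ put
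$$
P(\sigma)=\lambda\{J:\sigma(J)=\sigma\},\qquad Z_q=\sum_\sigma P(\sigma)^q,\qquad \pi_q(\sigma)=\frac{P(\sigma)^q}{Z_q}.
$$
We abbreviate $P(\sigma(J))$ to $P(J)$.

The limit $N\to\infty$ is taken at fixed $\gamma$ and $q$, and "w.h.p." means with probability tending to one. The letter $Z$ without a subscript denotes a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

A *path* is a sequence of output vectors in which consecutive terms differ in one place. Let $B(\sigma,\sigma')$ be the maximum, over paths from $\sigma$ to $\sigma'$, of the smallest volume $P$ on the path. We say that the cells **percolate at $q$** if two independent samples from $\pi_q$ satisfy
$$
\frac1N\log\frac{B(\sigma,\sigma')}{\min\{P(\sigma),P(\sigma')\}}\longrightarrow0\quad\text{in probability.}\tag{1}
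$$

Percolation implies that $B(\sigma,-\sigma)\ge e^{-o(N)}P(\sigma)$ w.h.p., which is the mirror property of [3]. Indeed, $\pi_q$ is symmetric, so (1) also holds for the pair $(-\sigma,\sigma')$. Among $k$ independent choices of $\sigma'$, one has $P(\sigma')\ge P(\sigma)$ with probability at least $k/(k+1)$.

The replica symmetric solution of [3] has zero overlap between different cells. It therefore asserts the following two properties.

* **(RS1)** $N^{-1}\log(Z_q/\mathbb EZ_q)\to0$ in probability.
* **(RS2)** Couplings drawn from two independent $\pi_q$-distributed cells have normalized overlap tending to zero in probability.

For the spherical perceptron, the instability point $q_+$ is determined in [3] by
$$
\frac{Q}{1+(q-1)Q}=\gamma\,\frac{\mathbb E[\Phi(bZ)^{q-2}\varphi(bZ)^2]}{\mathbb E\,\Phi(bZ)^q},\qquad (q-1)Q=\sqrt\gamma,\tag{2}
$$
where $0<Q<1$ and $b^2=Q/(1-Q)$. Our statements about $q_+$ hold for any solution of (2). In particular $q_+>1+\sqrt\gamma$.

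Put $a_*=\infty$ for the spherical perceptron and $a_*=\log2$ for the Ising perceptron.

**Theorem 1.** *Let $\gamma>0$ and $0<q\le1$. Suppose that for some $a<a_*$ a sample from $\pi_q$ has $P(\sigma)\ge e^{-aN}$ w.h.p. Then the cells percolate at $q$. For the spherical perceptron the hypothesis always holds.*

We need two lemmas. The first is a form of Talagrand's estimate for the effect of adding a random half-space [13].

**Lemma 1.** *Fix $a<a_*$. Let $A$ be a fixed set with $\lambda(A)\ge e^{-aN}$. Let $A'$ be the part of $A$ that gives prescribed outputs on $m$ independent patterns. Then for large $N$ and $0\le w\le cN$,*
$$
\Pr\{\lambda(A')<e^{-w}\lambda(A)\}\le C^me^{-cw}.
$$

*Proof.* Take $a<a'<a_*$. There are $r\in(0,1)$ and $\eta>0$ such that the couplings making a cosine larger than $r$ with any given vector have measure at most $e^{-(a'+\eta)N}$.

Consider a set of measure at least $e^{-a'N}$, and draw $n$ independent points from it. Except with probability $n^2e^{-\eta N}$, their pairwise cosines are at most $r$. In that case Slepian's inequality bounds the probability that a random half-space misses all of them by
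$$
\Pr\Big\{\sqrt r\,g_0+\sqrt{1-r}\max_{1\le i\le n}g_i\le0\Big\}\le Cn^{-c},
$$
where the $g_i$ are independent standard Gaussians.

Let $e^{-X}$ be the fraction of the set that lies in the half-space. If $e^{-X}\le1/(2n)$, all $n$ points are missed with probability at least $1/2$. Hence $\Pr(X>x)\le Ce^{-2cx}$ for $x\le\eta N/3$. It follows that $\mathbb Ee^{c\min(X,w)}\le C$ for $w\le\eta N/3$.

Now add the $m$ patterns one at a time, and stop when the total logarithmic loss exceeds $w$. If $w\le(a'-a)N$, the last bound applies conditionally at every step taken. Markov's inequality gives the result. ∎

**Lemma 2.** *If $J\sim\lambda$ is independent of the patterns, then*
$$
\Pr\{|\log P(J)-\mathbb E\log P(J)|>N^{2/3}\}\le CN^{-4/3}.
$$

*Proof.* Let $\Delta_\mu\ge0$ be the increase of $\log P(J)$ when pattern $\mu$ is deleted. Each enlarged cell contains at most two of the original cells, so $\int e^{\Delta_\mu}d\lambda\le2$.

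By symmetry the laws of $P(J)$ and $\Delta_\mu$ do not depend on $J$, so we may fix $J$. The martingale differences obtained by revealing the patterns in order then have uniformly bounded eighth moments. Burkholder's inequality bounds the eighth central moment of $\log P(J)$ by $CN^4$. ∎

*Proof of Theorem 1.* Since $Z_q\ge1$, we have $\pi_q\{P<e^{-aN}\}\le2^pe^{-aqN}$. This proves the last assertion. For the main assertion, increase $a$ slightly, so that the hypothesis holds with room to spare. Put
$$
m=\lceil N/\log N\rceil,\qquad w_1=m(\log N)^{1/4},\qquad w_2=m(\log N)^{1/2}.
$$
Then $\log\binom pm=O(m\log\log N)=o(w_1)$, and $w_2=o(N)$.

For a set $S$ of $m$ patterns, a superscript $S$ indicates that these patterns have been deleted. Each enlarged cell consists of $2^m$ original cells, some possibly empty. Call $J$ *$w$-robust* if, for every $S$, all $2^m$ parts of its enlarged cell have volume at least $e^{-w}P^S(J)$.

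Draw $J^0$ with density $d(J)=P(J)^{q-1}/Z_q$ relative to $\lambda$, so that $\sigma(J^0)\sim\pi_q$. Independently draw $J^*\sim\lambda$. For $0\le i\le N$, let $J^i$ take its first $i$ coordinates from $J^*$ and the others from $J^0$.

*Step 1: the volumes do not drop.* If $J^0$ had law $\lambda$, so would $J^i$. For $q<1$, the event $P(J^i)\le\varepsilon P(J^0)$ implies $d(J^0)\le\varepsilon^{1-q}d(J^i)$. Its probability is therefore at most $\varepsilon^{1-q}\int d(J)\,\lambda(dJ)=\varepsilon^{1-q}$. For $q=1$, Lemma 2 applies to each $J^i$. In both cases, w.h.p.
$$
P(J^i)\ge e^{-2N^{2/3}}P(J^0)\ge e^{-aN}\qquad\text{for all }i.\tag{3}
$$

*Step 2: the starting point is robust.* Because $q\le1$, we have $Z_q\ge Z_q^S$. So the $\pi_q$-weight of an enlarged cell is at most $2^m$ times its $\pi_q^S$-weight, and the latter does not depend on the patterns in $S$. By Lemma 1, the probability that $P(J^0)\ge e^{-aN}$ and $J^0$ is not $w_1$-robust is at most
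$$
\binom pm(4C)^me^{-cw_1}\to0.
$$

*Step 3: the whole sequence is robust.* If $J^0$ is $w_1$-robust, then $d(J^0)\le e^{w_1}d^S(J^0)$ for every $S$. On this event, at the cost of a factor $e^{w_1}$, we may treat the patterns in $S$ as independent of the other patterns and of all the $J^i$. By Lemma 1, the probability that in addition (3) holds and some $J^i$ is not $w_2$-robust is at most
$$
e^{w_1}(N+1)\binom pm(2C)^me^{-cw_2}\to0.
$$

Consecutive vectors $J^i$ w.h.p. make angles smaller than $N^{-1/3}$. This is clear in the Ising case. In the spherical case it holds because, by rotation invariance, $J^0$ is standard Gaussian after averaging over the patterns. Apart from events already excluded, the probability that some step changes $m$ or more outputs is therefore at most
$$
e^{w_1}N\binom pmN^{-m/3}\to0.
$$

*Step 4: the path.* Join $\sigma(J^{i-1})$ to $\sigma(J^i)$ by flipping the differing outputs one at a time. There are fewer than $m$ of them. Robustness and (3) give
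$$
B(\sigma(J^0),\sigma(J^*))\ge e^{-w_2-2N^{2/3}}P(J^0)\qquad\text{w.h.p.}
$$
Using the same $J^*$ for two independent samples proves (1). ∎

## III. The spherical perceptron

### A. Percolation without replica symmetry at small load

In this subsection we write $q=\pi\beta/(2\sqrt\gamma)$.

**Theorem 2.** *There are absolute constants $\beta_0>1$ and $\gamma_0>0$ such that the spherical perceptron has the following properties.*

1. *If $\gamma\le\gamma_0$ and $0<\beta\le\beta_0$, two independent samples from $\pi_q$ satisfy $B(\sigma,\sigma')=\min\{P(\sigma),P(\sigma')\}$ w.h.p.*
2. *For each fixed $\beta>1$, property (RS1) fails for all sufficiently small $\gamma$.*
3. *As $\gamma\to0$, $q_+=(1+o(1))\pi/(2\sqrt\gamma)$.*

We compare the volumes with the energies of the Sherrington–Kirkpatrick (SK) model. Define $M'$ by $(GG^T)^{-1}=I-\sqrt\gamma M'$. Let $M$ be a $p\times p$ GOE matrix with off-diagonal variance $1/p$. Both matrices are orthogonally invariant, so we may couple them with the same eigenvectors and with their eigenvalues in the same order.

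By the Marchenko–Pastur and Wigner laws and the convergence of the extreme eigenvalues [14], the ordered eigenvalues converge uniformly to the corresponding quantiles. As $\gamma\to0$, the quantiles for $M'$ tend uniformly to those of the semicircle law. Hence w.h.p.
$$
\|M\|\le3,\qquad\|M'\|\le3,\qquad\|M-M'\|+\max_\mu|M_{\mu\mu}|\le\varepsilon_\gamma.\tag{4}
$$
Here and below, $\varepsilon_\gamma$ denotes a deterministic quantity that tends to zero with $\gamma$. Put
$$
e(\sigma)=\sigma^TM\sigma/p,\qquad S_\sigma=\{\mu:\sigma_\mu(M\sigma)_\mu\le-12\}.
$$
Let $\sigma^{(T)}$ be $\sigma$ with the outputs in $T$ flipped. Expanding the quadratic form gives
$$
e(\sigma^{(T)})\ge e(\sigma)+36|T|/p\qquad\text{for }T\subset S_\sigma.\tag{5}
$$

**Lemma 3.** *For small $\gamma$, on the event (4), every $\sigma$ satisfies*
$$
\Big|\log\big(2^pP(\sigma)\big)-\frac{\sqrt\gamma\,p}{\pi}e(\sigma)\Big|\le\varepsilon_\gamma\sqrt\gamma\,p.\tag{6}
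$$
*Moreover, there is a set $X_\sigma$ of at most $\varepsilon_\gamma p$ indices such that $P(\sigma^{(T)})\ge P(\sigma)$ for all $T\subset S_\sigma\setminus X_\sigma$.*

*Proof.* Let $D_{\mu\nu}=\sigma_\mu M'_{\mu\nu}\sigma_\nu$. For $0\le t\le1$, let $\langle\cdot\rangle_t$ denote the average on $\mathbb R_+^p$ with density proportional to $\exp(-|y|^2/2+t\sqrt\gamma\,y^TDy/2)$. Then
$$
2^pP(\sigma)=\det(I-\sqrt\gamma M')^{1/2}\,\big\langle e^{\sqrt\gamma\,y^TDy/2}\big\rangle_0.\tag{7}
$$
Scaling gives $\langle y^T(I-t\sqrt\gamma D)y\rangle_t=p$, so $\langle|y|^2\rangle_t\le2p$.

The measure at $t=0$ is a product of half-normal laws. It satisfies the transport and logarithmic Sobolev inequalities with the Gaussian constants [15]. Its squared Wasserstein distance from the measure at $t$ is therefore at most the relative Fisher information, which is $t^2\gamma\langle|Dy|^2\rangle_t\le18\gamma p$.

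At $t=0$ we have $\langle y_\mu^2\rangle_0=1$ and
$$
\langle y_\mu(Dy)_\mu\rangle_0=\tfrac2\pi\sigma_\mu(M'\sigma)_\mu+\big(1-\tfrac2\pi\big)M'_{\mu\mu}.
$$
An optimal coupling, the Cauchy–Schwarz inequality and (4) now give
$$
\sum_\mu\Big(\big|\langle y_\mu(Dy)_\mu\rangle_t-\tfrac2\pi\sigma_\mu(M\sigma)_\mu\big|+\big|\langle y_\mu^2\rangle_t-1\big|\Big)\le\varepsilon_\gamma p.\tag{8}
$$

The logarithm of the average in (7) equals $\frac{\sqrt\gamma}2\int_0^1\langle y^TDy\rangle_t\,dt$. The logarithm of the determinant equals $-\sqrt\gamma\operatorname{tr}M'+O(\gamma p)$. With (4) and (8), this proves (6).

Let $X_\sigma$ consist of the indices whose term in (8) exceeds $1/2$ at $t=1$. Flipping $T$ changes $y^TDy$ by $-4\,y_T\cdot Dy+4\,y_T\cdot Dy_T$, where $y_T$ is $y$ restricted to $T$. By Jensen's inequality,
$$
\log\frac{P(\sigma^{(T)})}{P(\sigma)}\ge2\sqrt\gamma\sum_{\mu\in T}\big(-\langle y_\mu(Dy)_\mu\rangle_1-3\langle y_\mu^2\rangle_1\big).
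$$
For $\mu\in S_\sigma\setminus X_\sigma$ the summand is at least $24/\pi-5>0$. ∎

The next lemma concerns only the GOE matrix. It leads typical configurations to a common end point $\sigma^*$. As in [16], this point is obtained by rounding a vector from the edge of the spectrum.

**Lemma 4.** *There are absolute constants $\kappa,c>0$, an event $\mathcal E$ holding w.h.p., and a random $\sigma^*\in\{\pm1\}^p$ with the following property. Call $\sigma$ good if there is $T\subset S_\sigma$ with $|T|\ge\kappa p$ such that $\sigma^{(T)}$ is joined to $\sigma^*$ by a path on which $e\ge e(\sigma)+\kappa$. Then for each fixed $\sigma$, all $x\in[-1,1.05]$ and all large $p$,*
$$
\Pr\{\mathcal E\text{ holds and }\sigma\text{ is not good}\mid e(\sigma)=x\}\le e^{-cp}.
$$

*Proof.* We begin with a scalar inequality. For $0\le h\le15$ put
$$
a=2\Phi(h)-1,\qquad r=2\varphi(h),\qquad\cos\theta=\min\{1,a/(2r)\},\quad\theta\in[0,\pi/2],
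$$
$$
F(h)=xa^2+2ar\cos\theta+2r^2\sin^2\theta.
$$
A square contains its inscribed disc, so $a^2\ge1-e^{-h^2/2}$. With $w=1-a^2$, this says $r\ge\sqrt{2/\pi}\,w$.

If $a\ge2r$, it follows that $a>0.7$, and the last two terms of $F$ sum to $2ar\ge1.1w$. If $a\le2r$, they sum to
$$
2r^2+\frac{a^2}2\ge w\Big(\frac{4w}\pi+\frac1{2w}-\frac12\Big)\ge\Big(2\sqrt{2/\pi}-\frac12\Big)w\ge1.09w.
$$
In both cases
$$
F(h)\ge x+0.04\,w\ge x+3\kappa,\tag{9}
$$
for an absolute constant $\kappa>0$, which we take smaller than $\Phi(-15)/2$.

We now construct configurations with energies close to $F(h)$. The sign $\approx$ will mean equality within a prescribed absolute tolerance. For a small $\eta>0$, let $v$ be uniform on the sphere of radius $\sqrt p$ in the span of the top $\lceil\eta p\rceil$ eigenvectors of $M$. Put $\sigma^*=\operatorname{sgn}v$. Let $\mathcal E$ be the event that $\|M\|\le3$, that $\operatorname{tr}M/p\approx0$, and that these top eigenvalues are $\approx2$. It holds w.h.p. if $\eta$ is small enough.

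Condition on $e(\sigma)=x$. Write $M\sigma=x\sigma+\ell g$, with $g\perp\sigma$, $|g|^2=p$ and $\ell>0$. Let $v'$ be the projection of $v$ on $\{\sigma,g\}^\perp$, rescaled to length $\sqrt p$. Define
$$
s_h=\operatorname{sgn}(h\sigma+g\cos\theta+v'\sin\theta).
$$
Fix a finite grid of values of $h$ containing $0$ and $15$. By concentration for Gaussian measures and spheres, the conditional probability that $\mathcal E$ holds and one of the following statements fails is at most $e^{-cp}$.

(a) The blocks of $M$ in the decomposition $\mathbb R\sigma\oplus\sigma^\perp$ are independent, so $\ell\approx1$ and $g^TMg/p\approx0$. Given $M$, the vector $v$ is nearly orthogonal to $\sigma$, $g$ and $Mg$. Hence $|v-v'|/\sqrt p\approx0$. In the orthonormal basis $(\sigma,g,v')/\sqrt p$, the compression of $M$ is
$$
\approx\begin{pmatrix}x&1&0\\1&0&0\\0&0&2\end{pmatrix}.
$$

(b) By invariance, $(g,v')$ is a uniform orthogonal pair in $\sigma^\perp$. So the empirical law of $(\sigma_\mu g_\mu,\sigma_\mu v'_\mu)$ is close, in Wasserstein distance, to the standard Gaussian law on $\mathbb R^2$. The projection of $s_h$ on the span of $\sigma,g,v'$ thus has coefficients $\approx(a,r\cos\theta,r\sin\theta)$.

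(c) Given $g$ and $v'$, the vector $s_h$ is fixed, and the law of $M$ is invariant under rotations of $\{\sigma,g,v'\}^\perp$. The remaining component of $s_h$ may therefore be rotated at random. Since $\operatorname{tr}M/p\approx0$, it contributes $\approx0$ to $e(s_h)$, cross terms included.

Together these statements give $e(s_h)\approx F(h)$ on the grid.

Choose first a fine grid and then a small tolerance. By (a) and (b), consecutive $s_h$ then differ in an arbitrarily small fraction $f$ of places, and so do $s_0=\operatorname{sgn}v'$ and $\sigma^*$. Changing a fraction $f$ of the outputs changes $e$ by at most $12\sqrt f$. By (9), we obtain a path from $s_{15}$ to $\sigma^*$ on which $e\ge x+\kappa$.

Finally, $\theta=0$ at $h=15$, so $s_{15}=\sigma^{(T)}$ with $T=\{\mu:\sigma_\mu g_\mu<-15\}$. By (a) and (b), $T\subset S_\sigma$ and $|T|\ge\kappa p$. ∎

*Proof of Theorem 2.* Put $W_\beta(\sigma)=e^{\beta pe(\sigma)/2}$. We use two known facts about the SK model. For $0\le\beta<1$, the quantity $p^{-1}\log\sum_\sigma W_\beta(\sigma)$ tends in probability to $\log2+\beta^2/4$ [16]. For $\beta>1$, it is w.h.p. below this value by a positive constant depending on $\beta$ [17].

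*Part 1.* We first show that most cells are good, by the planting argument of [12]. The energy $e(\sigma)$ has law $\mathcal N(0,2/p)$. Weighting this law by $W_\beta$ gives $e^{\beta^2p/4}$ times $\mathcal N(\beta,2/p)$. By Lemma 4 there is an absolute $c_1>0$ such that, for $0\le\beta\le1.02$,
$$
\mathbb E\Big[1_{\mathcal E}\sum_{\sigma\text{ not good}}W_\beta(\sigma)\Big]\le2^pe^{\beta^2p/4-4c_1p}.
$$

On $\mathcal E$, the function $p^{-1}\log\sum W_\beta$ is $\frac32$-Lipschitz in $\beta$. So there is $\beta_0\in(1,1.02]$ such that, for each $\beta\le\beta_0$, w.h.p.
$$
\sum_\sigma W_\beta(\sigma)\ge2^pe^{\beta^2p/4-c_1p}.
$$
By (6), $\pi_q(\sigma)\le e^{\varepsilon_\gamma p}W_\beta(\sigma)/\sum W_\beta$. For small $\gamma$, Markov's inequality now shows that w.h.p. the cells that are not good have $\pi_q$-weight at most $e^{-c_1p}$.

Let $\sigma$ be good, with set $T$. First flip the outputs in $T\setminus X_\sigma$. By Lemma 3, the volume stays at least $P(\sigma)$. For small $\gamma$, at least $\kappa p/2$ outputs have now been flipped.

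Next flip the rest of $T$, and then follow the path of Lemma 4. By (5) and Lemma 4, $e\ge e(\sigma)+\kappa$ throughout this second stage. By (6), the volume again stays at least $P(\sigma)$ when $\gamma$ is small. Thus $B(\sigma,\sigma^*)=P(\sigma)$ for every good $\sigma$, which proves part 1.

*Part 2.* By (6) and [17], for small $\gamma$ we have w.h.p.
$$
2^{-p}\sum_\sigma(2^pP(\sigma))^q\le e^{p(\beta^2/4-c(\beta))},\qquad c(\beta)>0.\tag{10}
$$
The mean of the left side is $\mathbb E(2^pP)^q$, where $P$ is the volume of one fixed cell.

Let $k=\lfloor q\rfloor$, and write $P^k$ as an integral over $k$ uniform unit vectors. Their Gram matrix has density proportional to $\det^{(N-k-1)/2}$. Restrict it to a neighbourhood of the matrix whose off-diagonal entries all equal $Q=2\gamma/\pi$. With $b^2=Q/(1-Q)$, this gives
$$
\liminf_{N\to\infty}\frac1p\log\mathbb E(2^pP)^k\ge\frac{\log(1+(k-1)Q)+(k-1)\log(1-Q)}{2\gamma}+\log\mathbb E(2\Phi(bZ))^k.
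$$
As $\gamma\to0$, the first term tends to $-\beta^2/4$. Also $(2\Phi(bZ))^k\to e^{\beta Z}$, so by Fatou's lemma the second term is at least $\beta^2/2-o(1)$.

Since $\mathbb E(2^pP)^q\ge[\mathbb E(2^pP)^k]^{q/k}$, the mean of the left side of (10) is at least $e^{p(\beta^2/4-\varepsilon_\gamma)}$. So (RS1) fails for small $\gamma$.

*Part 3.* Let $\psi=\varphi/\Phi$, and let $\langle\cdot\rangle_q$ be the Gaussian average weighted by $\Phi(bZ)^q$. The right side of the first equation in (2) is $\gamma\langle\psi(bZ)^2\rangle_q$. Since $\psi$ is decreasing and $q>1$,
$$
\langle\psi(bZ)^2\rangle_q\le\langle\psi(bZ)^2\rangle_1\le2\sup\varphi^2/\Phi<\infty.
$$
Hence $Q=O(\gamma)$ and $qb^2=O(\sqrt\gamma)$.

Under the weighted law, $bZ$ has variance at most $b^2$, by the Brascamp–Lieb inequality. Integration by parts shows that its mean is $qb^2\langle\psi(bZ)\rangle_q=O(\sqrt\gamma)$. As $\psi$ is Lipschitz, $\langle\psi(bZ)^2\rangle_q\to\psi(0)^2=2/\pi$. Thus $Q\sim2\gamma/\pi$, and the second equation in (2) gives the claim. ∎

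### B. Replica symmetry at large load

**Theorem 3.** *For every integer $q\ge2$ there is $\gamma(q)$ such that the spherical perceptron with $\gamma\ge\gamma(q)$ satisfies (RS1) and (RS2). Moreover, for large $N$ and an absolute constant $c_2>0$,*
$$
\mathbb EZ_q\ge(c_2\sqrt q/\gamma)^{(q-1)N}.\tag{11}
$$

*Proof.* Let $U=(u_1,\dots,u_q)$ consist of independent uniform unit vectors. Let $\omega(U)$ be the probability that a random pattern separates some two of them. Then $Z_q$ is the probability over $U$ that all $u_a$ lie in one cell, and $\mathbb EZ_q=\mathbb E_U(1-\omega(U))^p$.

Suppose that every $u_a$ is within angle $t=\sqrt q/\gamma$ of $u_1$. This has probability at least $(t/2)^{(q-1)N}$. A separating pattern must then satisfy
$$
|\xi\cdot u_1|\le\tan t\,\max_a|\xi\cdot z_a|
$$
for certain unit vectors $z_a\perp u_1$. The two sides are independent, so $\omega\le Ct\sqrt{\log q}$ with an absolute $C$. This proves (11).

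Conversely, $\omega\le x$ forces all angles to $u_1$ to be at most $\pi x$. This has probability at most $(\pi x)^{(N-1)(q-1)}$. For a large integer $\rho=\rho(q)$, the tuples with $\omega>\rho/\gamma$ therefore contribute to $\mathbb EZ_q$ at most
$$
\sum_{j\ge\rho}\big(\pi(j+1)/\gamma\big)^{(N-1)(q-1)}e^{-jp/\gamma}\le e^{-N}\,\mathbb EZ_q.\tag{12}
$$
Let $Y$ be the part of $Z_q$ that comes from the remaining tuples.

Take two such tuples $U,U'$, and let $R$ be the $q\times q$ matrix of scalar products between orthonormal bases of their spans. Let $\Gamma$ be the covariance of the events that a pattern separates $U$ and that it separates $U'$. For large $\gamma$, the probability that no pattern separates either tuple is at most
$$
(1-\omega(U))^p(1-\omega(U'))^p\,e^{2p|\Gamma|}.
$$

Choose $r_0\in(0,1)$ with $(1-r_0^2)^{-1/4}\ge e^{2\rho}$. We always have $|\Gamma|\le\rho/\gamma$. Both events are even in the pattern, so their Hermite expansions have no linear terms. For $\|R\|\le r_0$, the Cauchy–Schwarz inequality and Gaussian hypercontractivity [15] give
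$$
|\Gamma|\le(\|R\|/r_0)^2(\rho/\gamma)^{2/(1+r_0)}.
$$
The last exponent exceeds one, so $2p|\Gamma|\le N\|R\|^2/4$ for large $\gamma$. For every value of $\|R\|$ we conclude that
$$
e^{2p|\Gamma|}\le(1-\|R\|^2)^{-N/4}.
$$

Now rotate $U'$ at random. Then $R$ is a corner of a Haar orthogonal matrix, with density at most $N^C\det(I-RR^T)^{(N-2q-1)/2}$. For each $\varepsilon\in[0,1)$, the pairs with $\|R\|\ge\varepsilon$ therefore contribute to $\mathbb EY^2$ at most
$$
N^C(1-\varepsilon^2)^{N/5}(\mathbb EY)^2.\tag{13}
$$

Taking $\varepsilon=0$ and applying the Paley–Zygmund inequality gives $\Pr(Z_q\ge\mathbb EZ_q/4)\ge N^{-C}$. Deleting one pattern changes $\log Z_q$ by at most $(q-1)\log2$. The bounded differences inequality then gives (RS1).

Since $|u_1\cdot u_1'|\le\|R\|$, property (RS2) follows from (RS1), (12), (13) and Markov's inequality. ∎

### C. Shattering at large load

**Theorem 4.** *There are absolute constants $K\ge1$, $C$ and $\gamma_1$, and an integer $q_0\ge2$, with the following properties. Call a cell large if $P(\sigma)\ge(K/\gamma)^N$, and call the connected components of the set of large cells clusters. For the spherical perceptron with $\gamma\ge\gamma_1$, w.h.p.:*

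1. *Every cluster lies in a cone of angular radius $C(\log\gamma)^2/\gamma$.*
2. *For every real $q\ge q_0$, with $\pi_q$-probability at least $1-e^{-N}$, the cell $\sigma$ is large and $B(\sigma,-\sigma)\le e^{-N}P(\sigma)$.*
3. *For $q_0\le q\le\log\gamma/(10\log\log\gamma)$, every cluster has $\pi_q$-weight at most $\gamma^{-N/2}$.*

*In particular, for $\gamma\ge\gamma_1$ the cells do not percolate at any $q\ge q_0$, although $q_0<q_+$ and both (RS1) and (RS2) hold at $q_0$.*

The proof has two parts. First, few hyperplanes pass near the centre of a large cell. Second, the points with this property do not form long connected sets.

**Lemma 5.** *Let $m_\sigma$ be the barycentre of a nonempty cell under $\lambda$. There is an absolute $c_0\in(0,1)$ such that w.h.p., for every nonempty cell, fewer than $2N$ indices $\mu$ satisfy*
$$
|(Gm_\sigma)_\mu|\le c_0P(\sigma)^{1/N}.
$$
*Also $|m_\sigma|^2\le N$.*

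*Proof.* Condition $\lambda$ on the cell, and let $\Sigma$ be the covariance matrix. The cell is a cone, so $\mathbb E|J|^2=N$. Hence $|m_\sigma|^2\le N$, and the differential entropy equals $\log P(\sigma)+\frac N2\log(2\pi e)$. Gaussians maximize entropy at given covariance, so $\det\Sigma\ge P(\sigma)^2$.

The variable $\sigma_\mu(GJ)_\mu$ is nonnegative and log-concave. Its standard deviation is therefore at most its mean.

For a set $S$ of $2N$ rows, $\det(G_S^TG_S)$ is a product of independent variables $\chi_i^2/N$ with $N<i\le2N$. Each has $\mathbb E(\chi_i^2/N)^{-N/4}\le C^N$. So for a small absolute $c$,
$$
\Pr\{\det(G_S^TG_S)\le c^N\}\le e^{-N^2}.
$$
Thus w.h.p. the determinant exceeds $c^N$ for all $S$. The inequality of arithmetic and geometric means gives
$$
\frac1N\sum_{\mu\in S}(Gm_\sigma)_\mu^2\ge\frac1N\operatorname{tr}(\Sigma G_S^TG_S)\ge cP(\sigma)^{2/N}.
$$
It suffices to take $2c_0^2<c$. ∎

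Call a unit vector $u$ *$\delta$-clear* if $|\xi^\mu\cdot u|\le\delta$ for at most $5N$ patterns.

**Lemma 6.** *There are absolute constants $K_1\ge1$ and $C$ such that, for large $\gamma$ and $\delta=K_1/\gamma$, w.h.p. every connected set of $\delta$-clear unit vectors has diameter at most $C(\log\gamma)^2/\gamma$.*

*Proof.* One hyperplane can pass near many points of a path, so the cost of being clear does not add up along the path. We therefore select a sparse binary tree of points, as in the renormalization argument of Ráth [18]. We control all such trees at once by the PAC-Bayesian method [19].

*The tree.* Choose $n=2^k$ with $\log\gamma\le n<2\log\gamma$. For $0\le j\le k$ put
$$
t_j=4^{k-j}\delta/10,\qquad\ell_j=300\,t_j.
$$
Then $\ell_0=30n^2\delta$, which is less than one for large $\gamma$. Suppose that a connected set of clear vectors has diameter greater than $\ell_0$.

Place points $u_v$ of this set at the vertices of a binary tree of depth $k$. The root is arbitrary. Of two children at depth $j$, one coincides with its parent and the other is at distance $\ell_j$ from it. Connectedness makes this possible.

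Two leaves whose ancestors first differ at depth $j$ are at a distance between $\ell_j/3$ and $5\ell_j/3$. Writing $d_{ii'}$ for the distance between leaves, we get
$$
\sum_{i'\ne i}\frac\delta{d_{ii'}}\le\sum_{j=1}^k2^{k-j}\,\frac{3\delta}{\ell_j}\le\frac15.\tag{14}
$$

*Its entropy.* Let $\mathbb Q$ be the law of independent vectors $y_v\sim\mathcal N(u_v,t_j^2I/N)$, where $j$ is the depth of $v$. Let $\mathbb Q_0$ be the law under which the root is $\mathcal N(0,I/N)$ and each vertex at depth $j$ equals its parent plus an independent $\mathcal N(0,t_j^2I/N)$ vector. The law $\mathbb Q_0$ does not depend on the patterns.

In the relative entropy $\mathrm{KL}(\mathbb Q|\mathbb Q_0)$, the root contributes at most $N(1+\log(10\gamma))$. Every other vertex contributes at most $N(300^2+16)/2$. Hence
$$
\mathrm{KL}(\mathbb Q|\mathbb Q_0)\le C_1nN,\tag{15}
$$
where $C_1$ is absolute and does not depend on $K_1$.

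*A test function.* For a pattern $\xi$, let $\mathcal B$ be the event that exactly one leaf has $|\xi\cdot y_i|\le\delta$. Let $\mathcal A\subset\mathcal B$ be the event that this leaf also has $|\xi\cdot y_i|\le\delta/10$. Put
$$
\chi(\xi,y)=1_{\mathcal A}-\tfrac1{200}1_{\mathcal B},\qquad\Lambda(y)=-\log\mathbb E_\xi e^{-\chi(\xi,y)}.
$$
The integral $\int\exp\big(p\Lambda(y)-\sum_\mu\chi(\xi^\mu,y)\big)\,d\mathbb Q_0$ has mean one, so w.h.p. it is at most $e^N$. On this event, the Gibbs variational inequality and (15) give, for all trees simultaneously,
$$
p\,\mathbb E_{\mathbb Q}\Lambda\le\sum_\mu\mathbb E_{\mathbb Q}\chi(\xi^\mu,y)+C_1nN+N.\tag{16}
$$

*The right side of (16).* W.h.p. all patterns have $|\xi^\mu|^2\le2N$. Consider a pattern with $|\xi\cdot u_i|>\delta$ at every leaf. Under $\mathbb Q$, the variables $\xi\cdot y_i$ are independent Gaussians, with means outside $[-\delta,\delta]$ and variances at most $\delta^2/50$.

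Shifting the interval $[-\delta/10,\delta/10]$ by $\delta/2$ towards the mean keeps it inside $[-\delta,\delta]$. It multiplies the density at each point by at least $e^{12.5}>200$. By independence, $\mathbb Q(\mathcal A)\le\mathbb Q(\mathcal B)/200$, so $\mathbb E_{\mathbb Q}\chi\le0$.

The leaves are clear, so there are at most $5nN$ other patterns. The sum in (16) is thus at most $5nN$.

*The left side of (16).* With $\mathbb Q$-probability tending to one, uniformly over trees, all leaves have $|y_i|^2\in[0.9,1.1]$ and every pair has Gram determinant at least $d_{ii'}^2/2$. For such $y$ and a fresh pattern, bounds on Gaussian densities give
$$
\Pr(\mathcal B)\le n\delta,\qquad\Pr(|\xi\cdot y_i|\le\delta/10)\ge0.07\,\delta,
$$
$$
\Pr(|\xi\cdot y_i|\le\delta/10,\ |\xi\cdot y_{i'}|\le\delta)\le\frac{\delta^2}{10\,d_{ii'}}.
$$
By (14), $\Pr(\mathcal A)\ge n\delta/20$. Since $e^{-\chi}\le1-\frac12 1_{\mathcal A}+\frac1{100}1_{\mathcal B}$, we obtain $\Lambda(y)\ge0.015\,n\delta$. For all $y$ we have $\Lambda(y)\ge-1$. Hence $\mathbb E_{\mathbb Q}\Lambda\ge n\delta/100$ for large $N$.

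Now (16) yields $p\delta/100\le(C_1+6)N$. This is false when $K_1$ is large enough. ∎

*Proof of Theorem 4.* Take $K=K_1/c_0$ and $\delta=K_1/\gamma$.

*Part 1.* The barycentres of two adjacent large cells give the same output on all patterns but one. By Lemma 5, every point $m$ on the segment between them has $|(Gm)_\mu|>\delta$ for all but $4N+1$ indices. In particular $m\ne0$. Since $|m|\le\sqrt N$, the vector $m/|m|$ is $\delta$-clear. By Lemma 6, the directions of the barycentres in one cluster are within distance $C(\log\gamma)^2/\gamma$ of each other.

It remains to bound the size of a single cell. The symmetric differences of two half-spaces form a class of VC dimension $O(N)$. By the $\varepsilon$-net theorem [20], w.h.p. the patterns hit every member of this class that has probability at least $C\log\gamma/\gamma$. Two couplings in one cell therefore make an angle at most $C\log\gamma/\gamma$. This proves part 1.

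*Part 2.* Choose the integer $q_0$ so that $c_2\sqrt{q_0}>e^2K$, and take $\gamma_1\ge\max\{\gamma(q_0),q_0^2\}$. The quantity $Z_q^{1/(q-1)}$ is the $L^{q-1}(\pi_1)$ norm of $P$, so it is nondecreasing in $q$. By Theorem 3, w.h.p.
$$
Z_q\ge(e^2K/\gamma)^{(q-1)N}\qquad\text{for all }q\ge q_0.\tag{17}
$$
The cells with $P<(eK/\gamma)^N$ contribute at most $(eK/\gamma)^{(q-1)N}$ to $Z_q$. Their weight is thus at most $e^{-N}$.

For large $\gamma$, part 1 shows that no cluster contains both $\sigma$ and $-\sigma$. So $B(\sigma,-\sigma)<(K/\gamma)^N$ for every $\sigma$, which proves part 2.

*Part 3.* By part 1, a cluster has total volume $V\le(C(\log\gamma)^2/\gamma)^{N-1}$. By (17), its weight is at most
$$
V^q/Z_q\le\gamma^q\big[(C\log^2\gamma)^q/\gamma\big]^N.
$$
In the stated range of $q$, and for large $\gamma$ and $N$, this is at most $\gamma^{-N/2}$. ∎

Theorem 4 also breaks ergodicity. Consider any single-flip Markov chain with stationary law $\pi_q$, where $q\ge q_0$, started in equilibrium. By part 2 and a union bound, it w.h.p. stays in its initial cluster for $e^{N/2}$ steps.

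The results also locate the critical cell size. There are at most $(e\gamma)^N$ nonempty cells [1], so a sample from $\pi_1$ has $P\ge(2.9\gamma)^{-N}$ w.h.p. For $\gamma\ge\gamma_1$, Theorems 1 and 4 therefore give w.h.p.
$$
\frac1{3\gamma}\le\max_\sigma B(\sigma,-\sigma)^{1/N}\le\frac K\gamma.\tag{18}
$$

## IV. The Ising perceptron

For binary couplings a cell contains $2^NP(\sigma)$ points. Two loads matter here.

The storage capacity $\gamma_c$ is the supremum of the loads at which a fixed output sequence has a nonempty cell w.h.p. Krauth and Mézard calculated $\gamma_c\approx0.833$ [21]; see [6] for rigorous results.

For a uniform teacher $J$, Theorem 1 of Barbier et al. [5] shows that the entropy
$$
s(\gamma)=\lim_{N\to\infty}N^{-1}\,\mathbb E\log\big(2^NP(J)\big)
$$
exists and is given by the replica formula. It is nonnegative and nonincreasing. The transition to perfect generalization [22] occurs at $\gamma_g=\sup\{\gamma:s(\gamma)>0\}$, which is numerically about $1.25$. We use neither numerical value below.

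**Theorem 5.** *The Ising perceptron has the following properties.*

1. *If $\gamma<\gamma_c$, the cells percolate at every $q\in(0,1]$.*
2. *If $\gamma<\gamma_g$, the cells percolate at $q=1$.*
3. *If $\gamma>\gamma_g$ and $0<q\le1$, then w.h.p. a sample from $\pi_q$ contains a single coupling, and all its $p$ neighbouring cells are empty.*

*Thus the percolation threshold at $q=1$ is exactly $\gamma_g$.*

*Proof. Part 1.* Take $\gamma<\gamma'<\gamma_c$, and put $\eta=(\gamma'-\gamma)/2$. Each point of a cell gives prescribed outputs on the additional patterns with probability $O(2^{-2\eta N})$. At load $\gamma'$ the cell is nonempty w.h.p. So at load $\gamma$ it contains at least $2^{\eta N}$ points w.h.p.

By symmetry and Markov's inequality, w.h.p. at least half of the $2^p$ cells are this large. The cells with fewer than $2^{\eta N/2}$ points then have $\pi_q$-weight at most $2\cdot2^{-q\eta N/2}$. Theorem 1 applies.

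*Part 2.* By Lemma 2, a sample from $\pi_1$ contains $e^{(s(\gamma)+o(1))N}$ points w.h.p. Since $s(\gamma)>0$, Theorem 1 applies.

*Part 3.* Fix a teacher $J$. We show that w.h.p. every $J'\ne J$ disagrees with it on at least two patterns.

If $J'$ is at Hamming distance $j$ from $J$, it disagrees on a given pattern with probability
$$
\theta_j=\tfrac2\pi\arcsin\sqrt{j/N}\ge\tfrac2\pi\sqrt{j/N}.
$$
On $n$ patterns, it has at most one disagreement with probability at most $ne^{-(n-1)\theta_j}$. For small $\varepsilon>0$, we have $\log\binom Nj\le(\gamma/\pi)\sqrt{jN}$ whenever $1\le j\le\varepsilon N$. A union bound therefore disposes of all $J'$ at these distances.

For larger distances, divide the patterns into $k$ nearly equal blocks, where $\gamma(1-1/k)>\gamma_g$. Let $V_i$ be the set of couplings that agree with $J$ on all patterns outside block $i$. By the definition of $\gamma_g$, we have $\mathbb E\log|V_i|=o(N)$. So w.h.p. $|V_i|\le e^{o(N)}$ for all $i$.

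A coupling with at most one disagreement belongs to some $V_i$ and has at most one disagreement in block $i$. This block is independent of $V_i$. Each member of $V_i$ at distance more than $\varepsilon N$ from $J$ has at most one disagreement there with probability at most $e^{-cN}$. A second union bound proves the claim about $J$.

By Markov's inequality, w.h.p. there are $(1-o(1))2^N$ cells that contain one point and have only empty neighbours. For $q\le1$ we have $\sum_\sigma(2^NP(\sigma))^q\le2^N$. These cells therefore carry $\pi_q$-weight $1-o(1)$. ∎

## V. Summary

For the spherical perceptron with Gaussian patterns, the cells percolate at every load throughout the range $0<q\le1$ between storage and generalization. This confirms the picture of Weigt and Engel in that range.

The identification of the percolation transition with replica symmetry breaking is false in both directions. At small load, typical cells remain connected, with no loss of volume, at values of $q$ where replica symmetry has already failed. At large load there is a shattered phase, which contains values of $q$ where replica symmetry is exact. Percolation ends there between $q=1$ and an absolute constant, whereas $q_+$ exceeds $\sqrt\gamma$. Equation (18) gives the critical value of $P^{1/N}$ up to a constant factor.

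For the Ising perceptron, the cells that dominate the volume pass directly from percolation to complete isolation at the transition to perfect generalization.

We have not determined the exact percolation threshold of the spherical perceptron, nor whether it is finite at small and intermediate loads. For the Ising perceptron we have not treated $q>1$. For $q<1$ and loads between $\gamma_c$ and $\gamma_g$, Theorem 1 applies only when the selected cells contain exponentially many couplings.
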